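\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\allowdisplaybreaks

\title{\Large Point Identification under Dynamic Selection:\\ Combined Experimental and Observational Data\\ with Light-Tailed Proportional Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a short-term experiment and long-term observational data point identify the average treatment effect on the treated survivors (ATETS). We study single spells in continuous time. The hazard is the product of an unobserved individual factor and an unrestricted treatment-specific baseline that the two samples share. Under dynamic selection, a two-arm experiment with perfect compliance does not identify the ATETS in this model, however long it runs. We show that the combined data do, outside an explicit exceptional case, if the individual factor is known to have lighter-than-Poisson tails. Identification comes from the differences in composition between the samples, and it needs no covariates, external validity, or latent unconfoundedness. For bounded heterogeneity and under dynamic selection, the criterion is exact: identification fails if and only if the experimental and observational survival functions are algebraically related in both arms. The tail restriction cannot be relaxed to admit Poisson tails. Given known support bounds, we construct an estimator that is consistent outside the exceptional case and root-$n$ consistent for generic finite mixtures. No uniform rate can be faster than $1/\log n$.
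\end{abstract}

\section{Introduction}

Whether a program helps the long-term unemployed is a question about transition rates late in a spell. Random assignment does not answer it. If treated and untreated individuals leave unemployment at different speeds, then those who remain in the two arms are no longer alike. To deal with this dynamic selection, \citet{vrw} defined the average treatment effect on the treated survivors (ATETS). They showed that a long-term experiment generally yields only bounds for it.

Long-term experiments are also rare. \citet{ps} therefore studied the ATETS in the design of \citet{aci}, which pairs a short experiment with a long observational study. They obtained bounds under external validity and latent unconfoundedness. They obtained a point only by assuming away state dependence, which they consider implausible. Partial identification looks unavoidable if the observational data can at best replace the missing follow-up of the experiment.

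This paper shows that the observational data can do more. Self-selection sorts individuals by the same unobserved traits that generate dynamic selection. Comparing self-selected and randomized individuals under the \emph{same} treatment thus gives information about those traits that no amount of follow-up would give.

We work with single spells, recorded in continuous time, whose integrated hazard under treatment $w$ is $V\Lambda_w(t)$. The unobserved factor $V$ may have a different distribution in the experiment and in each observational arm. The baselines $\Lambda_0$ and $\Lambda_1$ are common to the two samples and otherwise unrestricted, so duration dependence and the time path of the effect are arbitrary. Under dynamic selection, we establish the following.
\begin{enumerate}
\item Neither the observational data nor a long-term two-arm experiment with perfect compliance identify the ATETS, even if $V$ is bounded (Theorem \ref{thm:single}).
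\item The observational data and an arbitrarily short experiment together point identify it, if $V$ is known to have lighter-than-Poisson tails and one exceptional case is excluded (Theorem \ref{thm:main}). For example, the exception cannot occur if, in the observational population, $V$ is bounded and continuously distributed and the probability of taking the treatment is strictly monotone in $V$.
\item For bounded $V$, the exceptional case is exactly the case of non-identification. It arises if and only if, in each arm, the two observed survival functions satisfy a polynomial equation (Theorem \ref{thm:main}).
\item Once Poisson tails are admitted, identification fails at every model with bounded $V$ (Theorem \ref{thm:tail}).
\end{enumerate}
We also treat heterogeneous effects, estimation, and noncompliance, the last of which \citet{ps} list as an open direction.

These results rest on a theorem about the classical problem of separating duration dependence from heterogeneity. \citet{er} and \citet{hs} solve that problem with a regressor that multiplies the hazard and is independent of $V$. \citet{brinch} uses exogenous time-varying regressors, and \citet{honore} dispenses with independence by using multiple spells. \citet{avdb} apply such ideas to experiments. Theorem \ref{thm:groups} uses single spells and \emph{no exogenous variation}. Two groups that share a baseline and have unrelated light-tailed distributions of $V$ identify the baseline and both distributions up to scale, outside the exceptional case. We know of no earlier result of this kind. The price is a tail restriction much stronger than the finite mean of \citet{er}. In particular, it excludes gamma and log-normal heterogeneity.

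Two other literatures are related. First, work on data combination has relaxed latent unconfoundedness through proxies, shape restrictions, and shared measurements \citep{ghassami,ikmw,obradovic,kawato}, and has moved from means to quantiles \citep{llsz}. These papers target parameters that a long-term experiment would identify, whereas ours is not such a parameter. The observation that observational data can tighten experimental bounds on a cross-world quantity is due to \citet{tp}. Second, work on hazard ratios stresses that heterogeneity and a time-varying effect cannot be told apart in a trial \citep{mva,post}. \citet{liu} derives sharp identified sets for mean individual hazards. Our negative result is in that spirit.

The proofs use the theory of entire functions. Common factors of such functions under composition were studied by \citet{eremenko}. Lemma \ref{lem:inner} adapts to the half-line an idea from Ostrovskii's extension of the Marcinkiewicz theorem \citep[see][]{lo,miller}.

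\section{The Baseline Setup}\label{sec:setup}

Let $G\in\{E,O\}$ indicate the experimental or observational sample, and let $W\in\{0,1\}$ be the treatment. All four cells have positive probability, and $p_w=\P(W=w|G=O)$. Covariates, if there are any, are held fixed. Let $T(w)$ be the potential duration and let $T=T(W)$. The experiment follows individuals until $\tau>0$, and the observational study until $\bar t\ge\tau$.

\begin{center}
\begin{tabular}{c|cccc}
&$\min\{T,\bar t\}$&$\min\{T,\tau\}$&$W$&$V$\\\hline
$G=E$&$\times$&$\bigcirc$&$\bigcirc$&$\times$\\\hline
$G=O$&$\bigcirc$&$\bigcirc$&$\bigcirc$&$\times$
\end{tabular}
\end{center}

Fix any $0<t_1<t_2\le\bar t$. Both dates may lie far beyond $\tau$. Let $Y_1(w)=1\{T(w)\le t_1\}$. Let $Y_2(w)$ indicate that the individual, if at risk at $t_1$, would make the transition during $(t_1,t_2]$ under treatment $w$. As in \citet{ps}, the ATETS is
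\[
\theta=\E[Y_2(1)-Y_2(0)\,|\,Y_1(1)=0,\,G=O].
\]

Call a function a \emph{baseline} if it is continuous, strictly increasing, and zero at zero.

\begin{assumption}[Proportional Heterogeneity]\label{ass:ph}
There are a random variable $V>0$ and baselines $\Lambda_0,\Lambda_1$ on $[0,\bar t]$ such that, with $\Delta_w=\Lambda_w(t_2)-\Lambda_w(t_1)$,
\begin{align*}
\P(T(w)>t\,|\,V,W,G)&=e^{-V\Lambda_w(t)},\\
\P(Y_2(w)=0\,|\,Y_1(0),Y_1(1),V,W,G)&=e^{-V\Delta_w}.
\end{align*}
\end{assumption}

\begin{assumption}[Experimental Internal Validity]\label{ass:iv}
$W\indep V\,|\,G=E$.
\end{assumption}

The second equation of Assumption \ref{ass:ph} says that only $V$ links the two periods. Both equations hold if, given $V$, acceptable job offers arrive under the two treatments as independent Poisson processes with mean functions $V\Lambda_w$.

By a \emph{law} we mean a probability measure on $(0,\infty)$. Let $\mu_E$ be the law of $V$ given $G=E$, and let $\mu_w$ be its law given $(W,G)=(w,O)$. Put $\mu_O=p_0\mu_0+p_1\mu_1$ and $L_j(s)=\int e^{-sv}\mu_j(dv)$. A \emph{structure} is a list $(\mu_E,\mu_0,\mu_1,\Lambda_0,\Lambda_1)$. The combined data reveal the cell probabilities and the survival functions
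\begin{equation}\label{eq:data}
S_{Ew}(t)=L_E(\Lambda_w(t))\quad(t\le\tau),\qquad S_{Ow}(t)=L_w(\Lambda_w(t))\quad(t\le\bar t).
\end{equation}
With $x=\Lambda_1(t_1)$, $y=\Lambda_0(t_1)$, and $z=\Lambda_0(t_2)$, Assumption \ref{ass:ph} gives
\begin{equation}\label{eq:theta}
\theta=\frac{L_O(x+z-y)-L_O(\Lambda_1(t_2))}{L_O(x)}.
\end{equation}
There is \emph{dynamic selection} if $x\ne y$, that is, if treatment changes the probability of surviving to $t_1$. A parameter is \emph{point identified} within a class of structures if all members of the class that reproduce the data give it the same value.

\section{No Data Combination}\label{sec:single}

This section considers each data source alone. We give the experiment every advantage: it is run on the observational population until $\bar t$, so it reveals $S_w(t)=\P(T(w)>t|G=O)$ on $[0,\bar t]$.

\begin{theorem}\label{thm:single}
Let Assumption \ref{ass:ph} hold. The following statements are true whether or not $V$ is required to be bounded.\\
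(i) Given only the observational data, the identified set for $\theta$ contains values of both signs.\\
(ii) Given only $S_0$ and $S_1$, and under dynamic selection, the sharp identified set for $\theta$ is the nondegenerate interval with endpoints
\[
\frac{S_0(t_2)}{S_0(t_1)}-\frac{S_1(t_2)}{S_1(t_1)}\ \text{ (included)}\qquad\text{and}\qquad
\frac{\min\{S_1(t_1),S_0(t_2)\}-S_1(t_2)}{S_1(t_1)}\ \text{ (excluded)}.
\]
\end{theorem}

The proof is in Appendix \ref{app:single}. The first endpoint is the na\"ive contrast of transition probabilities, which is correct when $V$ is constant. The second is approached as $V$ becomes extremely dispersed. The experiment cannot choose between them because it places no restriction on the law of $V$.

\section{Combined Experimental And Observational Data}\label{sec:combined}

In each arm, \eqref{eq:data} shows two groups with the same baseline and possibly different laws of $V$. This section first determines what such groups identify, and then turns to the ATETS.

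\begin{definition}\label{def:light}
A law $\mu$ is light-tailed if $\int v^{cv}\mu(dv)<\infty$ for every $c>0$.
\end{definition}

Bounded laws are light-tailed. So are truncated normal laws and Weibull laws with shape above one. A law with a Poisson tail satisfies the condition only for small $c$. A structure is called light-tailed, or bounded, if its three laws are.

\begin{definition}\label{def:exc}
Laws $\mu_1,\dots,\mu_J$ with Laplace transforms $L_1,\dots,L_J$ form an exceptional family if there is an integer $q\ge1$ such that each link $\varphi_j=L_j\circ L_1^{-1}$ has a convergent expansion $\varphi_j(u)=\sum_{k\ge1}c_{jk}u^{k/q}$ for all small $u>0$.
\end{definition}

The link $\varphi_j$ plots survival in group $j$ against survival in group 1. It is real analytic on $(0,1)$, so any observed piece determines it. Being exceptional is therefore a property of the distribution of the data. It does not depend on the order of the groups, and it passes to subfamilies (Lemma \ref{lem:basic}).

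Identical laws are exceptional. For a less trivial example, let $V$ be a sum of $N$ independent copies of a positive random variable, where $N\ge1$ is bounded and only the law of $N$ differs across groups. The links then do not involve the law of the summands, which is therefore not identified.

\subsection{Duration Dependence without Exogenous Variation}

Suppose that we observe $F_j=L_j\circ\Lambda$ on $[0,\tau]$ for $J\ge2$ groups, where $\Lambda$ is an unknown baseline. Say that this model is \emph{identified up to scale} within a class of laws if every representation $F_j=\tilde L_j\circ\tilde\Lambda$ from that class has $\tilde L_j(s)=L_j(cs)$ and $\tilde\Lambda=\Lambda/c$ for a single $c>0$.

\begin{theorem}\label{thm:groups}
(i) If $\mu_1,\dots,\mu_J$ are light-tailed and not exceptional, then the model is identified up to scale within the light-tailed laws.\\
(ii) If $\mu_1,\dots,\mu_J$ are bounded, then the following are equivalent.
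\begin{enumerate}
\item[(a)] The model is not identified up to scale within the bounded laws.
\item[(b)] The family is exceptional.
\item[(c)] For each $j$, some nonzero polynomial $P_j$ satisfies $P_j(F_1(t),F_j(t))=0$ on $[0,\tau]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:groups}, and its idea is as follows. The data reveal the curve traced by $(L_1,\dots,L_J)$, but not its parametrization. Continued into the complex domain, this curve is a Riemann surface covered by the plane. The coordinate of that plane is unique up to affine maps. We show that, outside the exceptional case, light tails force the argument of the Laplace transform to be that coordinate.

\subsection{Point Identification of the ATETS}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:ph} and \ref{ass:iv} hold, and let $\tau>0$ be arbitrary.\\
(i) Suppose that $(\mu_E,\mu_0,\mu_1)$ is light-tailed and not exceptional. Then, within the light-tailed structures, the combined data identify the three laws and both baselines on $[0,\bar t]$ up to one common scale. In particular, they point identify $\theta$ for all $0<t_1<t_2\le\bar t$.\\
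(ii) Suppose that the structure is bounded and that there is dynamic selection. Then $\theta$ is point identified within the bounded structures if and only if, for at least one $w$, no nonzero polynomial $P$ satisfies
\[
P(S_{Ew}(t),S_{Ow}(t))=0\quad\text{for all }t\in[0,\tau].
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. The two samples play different roles. The differences between them fix the shape of each baseline, randomization fixes the relative scale of the two baselines, and the observational follow-up extends them beyond $\tau$.

The following corollary gives primitive conditions on self-selection. Let $\pi(v)=\P(W=1|V=v,G=O)$, and let $a$ and $b$ be the lower and upper endpoints of the support of $\mu_O$.

\begin{corollary}\label{cor:primitive}
Let Assumptions \ref{ass:ph} and \ref{ass:iv} hold with a light-tailed structure. Whatever $\mu_E$ is, the family $(\mu_E,\mu_0,\mu_1)$ is not exceptional, so that Theorem \ref{thm:main}(i) applies, under any one of these conditions.
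\begin{enumerate}
\item[(a)] $a>0$, and $\pi$ is not $\mu_O$-almost surely constant on any neighborhood of $a$.
\item[(b)] $b<\infty$, and $\pi$ is not $\mu_O$-almost surely constant on any neighborhood of $b$.
\item[(c)] $\mu_O$ has finite support, $\pi$ is not constant on it, and $a'/a$ is irrational, where $a'$ is the smallest support point with $\pi(a')\ne\pi(a)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:primitive}. Strictly monotone selection thus suffices when $\mu_O$ has no atoms and is bounded away from zero or from infinity.

It is instructive to compare these conditions with the usual ones. External validity means $\mu_E=\mu_O$. Latent unconfoundedness for durations means $W\indep T(w)\,|\,T(w)>t_1,G=O$. It makes $L_1/L_0$ constant on an interval, and hence forces $\mu_0=\mu_1$. Under both assumptions, the combined data amount to the long-term experiment of Theorem \ref{thm:single}(ii). In our model, point identification under dynamic selection therefore requires that at least one of these two assumptions \emph{fails}.

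Table \ref{tab:ex} gives a population example covered by Corollary \ref{cor:primitive}(b). The treatment raises everyone's second-period integrated hazard by ten percent. The na\"ive contrast from a long-term experiment is $-0.088$ and has the wrong sign.

\begin{table}[h]\centering
\begin{tabular}{lc}\hline\hline
Data&Identified set for $\theta$\\\hline
Observational data only&contains both signs\\
Long-term experiment only&$[-0.088,\ 0.344)$\\
Observational data and any short experiment&$\{0.022\}$\\\hline\hline
\end{tabular}
\caption{Identified sets within the bounded structures. Here $V$ is uniform on $(0,2)$ in both samples, $\pi(v)=v/2$, $\Lambda_0(t_1)=1$, $\Lambda_1(t_1)=2$, $\Delta_0=1$, and $\Delta_1=1.1$.}\label{tab:ex}
\end{table}

\subsection{Sharpness of the Tail Restriction}

In Definition \ref{def:light}, ``every $c$'' cannot be replaced by any fixed $c$, however large.

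\begin{theorem}\label{thm:tail}
Let Assumptions \ref{ass:ph} and \ref{ass:iv} hold with a bounded structure and dynamic selection. Fix $c>0$. Then $\theta$ is not point identified within the structures whose laws satisfy $\int v^{cv}\mu_j(dv)<\infty$.
\end{theorem}

The proof, in Appendix \ref{app:tail}, adds Poisson noise to $V$. It parallels the use of stable mixtures to show that a moment condition is needed in the model with exogenous regressors \citep[cf.][]{ridder}.

\section{General Models}\label{sec:general}

Theorem \ref{thm:groups} applies to each arm separately. This section uses that fact to relax two features of the baseline setup. The proofs are in Appendix \ref{app:general}.

\subsection{Heterogeneous Treatment Effects}

Assumption \ref{ass:ph} gives every individual the same proportional effect at a given duration. Under external validity, this can be dropped.

\begin{assumption}[Treatment-Specific Heterogeneity]\label{ass:het}
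Assumptions \ref{ass:ph} and \ref{ass:iv} hold with $V=(V_0,V_1)\in(0,\infty)^2$ and with $V_w$ in place of $V$ in the two exponents. In addition, $G\indep V$.
\end{assumption}

Let $Q_{1j}$ and $Q_{0j}$ be the quantile functions of $e^{-V_1\Lambda_1(t_1)}$ and $e^{-V_0\Delta_0}$ given $(W,G)=(j,O)$.

\begin{corollary}\label{cor:het}
Let Assumption \ref{ass:het} hold. For each $w$, suppose that the laws of $V_w$ given $(W,G)=(0,O)$ and $(1,O)$ are light-tailed and not exceptional. Within the light-tailed models, $S_1$ and all $Q_{wj}$ are identified, and the sharp identified set for $\theta$ is $[\theta^L,\theta^U]$, where
\begin{align*}
\theta^L&=\frac{\sum_jp_j\int_0^1Q_{1j}(u)Q_{0j}(1-u)\,du-S_1(t_2)}{S_1(t_1)},\\
\theta^U&=\frac{\sum_jp_j\int_0^1Q_{1j}(u)Q_{0j}(u)\,du-S_1(t_2)}{S_1(t_1)}.
\end{align*}
If $V_1$ is a nondecreasing function of $V_0$, then $\theta=\theta^U$.
\end{corollary}

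These are Fr\'echet--Hoeffding bounds, as in \citet{ps}. Here they are applied to individual survival probabilities rather than to binary outcomes.

\subsection{Noncompliance}

Return to a scalar $V$. Suppose that the experiment randomizes an observed offer $Z\in\{0,1\}$, and that the treatment $W$, chosen at time zero, may depend on both $Z$ and $V$.

\begin{corollary}\label{cor:nc}
Let Assumption \ref{ass:ph} hold with $Z$ added to the conditioning variables. In place of Assumption \ref{ass:iv}, suppose that $Z\indep V\,|\,G=E$ and
\[
\E[VW|Z=1,G=E]\ne\E[VW|Z=0,G=E].
\]
For each $w$, suppose that $\mu_w$ and the laws of $V$ in the nonempty experimental cells $\{Z=i,W=w\}$, $i=0,1$, form a light-tailed family that is not exceptional. Then $\theta$ is point identified within the light-tailed models.
\end{corollary}

The displayed relevance condition holds if the randomized offer has compliers and no defiers. Monotonicity is not otherwise needed.

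\section{Estimation}\label{sec:estimation}

This section describes what can be learned from $n$ independent observations under Assumptions \ref{ass:ph} and \ref{ass:iv}. For a known $B>1$, let $\mathcal M_B$ be the set of triples $\mu=(\mu_E,\mu_0,\mu_1)$ supported in $[1/B,B]$, with the scale fixed by $\int v\,\mu_E(dv)=1$. Using the empirical survival functions, define
\[
D_n(\mu)=\max_{w}\ \sup_{t\le\tau}\big|\hat S_{Ew}(t)-L_E\big(L_w^{-1}(\hat S_{Ow}(t))\big)\big|.
\]
Let $\mathcal M_{B,K}$ consist of the triples in $\mathcal M_B$ whose supports together have at most $K$ points. Let $\hat K$ be the smallest $K$ such that
\[
\min_{\mathcal M_{B,K}}D_n\le\min_{\mathcal M_B}D_n+n^{-1/2}\log n,
\]
and let $\hat\mu$ minimize $D_n$ over $\mathcal M_{B,\hat K}$. Define $\hat\theta$ by substituting $\hat\mu$, the sample shares $\hat p_w$, and $\hat\Lambda_w=\hat L_w^{-1}\circ\hat S_{Ow}$ in \eqref{eq:theta}. Set $\hat\theta=0$ if a cell is empty or some $\hat S_{Ow}(\bar t)$ is zero.

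\begin{theorem}\label{thm:est}
Suppose that the true triple lies in $\mathcal M_B$ and is not exceptional.\\
(i) $\hat\theta\to\theta$ in probability.\\
(ii) If the three laws together have finitely many support points $v_1<\dots<v_K$, and the sums $v_k+v_l$ with $k\le l$ are distinct, then $\hat\theta-\theta=O_p(n^{-1/2})$.\\
(iii) Suppose that the supports lie in the open interval $(1/B,B)$ and that there is dynamic selection. Then there are $\kappa>0$ and a sequence of structures, with non-exceptional triples in $\mathcal M_B$, whose ATETS differ from $\theta$ by at least $\kappa/\log n$ for large $n$. The total variation distance between the distribution of the $n$ observations under the $n$-th structure and under the truth tends to zero.
\end{theorem}

The proof is in Appendix \ref{app:est}. By Corollary \ref{cor:primitive}(c), part (ii) covers finite mixtures with $\mu_0\ne\mu_1$ for almost every placement of the support points, and $K$ need not be known. Part (iii) shows that this rate is only pointwise. Confidence intervals that are uniformly valid over all mixing laws cannot shrink faster than $1/\log n$. Slow uniform rates are also known for the Weibull mixture model \citep{ishwaran}.

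\section{Summary}

With proportional, light-tailed heterogeneity, a short experiment and a confounded observational study point identify the ATETS outside an exceptional case. Under dynamic selection, a long experiment alone does not. For bounded heterogeneity we obtained a necessary and sufficient condition on the observed survival functions, and we showed that Poisson tails destroy identification.

The results have limits. Unlike the bounds of \citet{vrw} and \citet{ps}, they rely on a hazard model and on exactly recorded durations. For unbounded light-tailed laws, we have shown that being non-exceptional is sufficient, but not that it is necessary. We have also not shown that the rate $1/\log n$ is attainable in general.

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

\subsection{Auxiliary Lemmas}

The Laplace transform $L$ of a law is a decreasing bijection from $[0,\infty)$ to $(0,1]$. It is real analytic with $L'<0$ on $(0,\infty)$. For an entire function $f$, put $M(r,f)=\max_{|s|=r}|f(s)|$. We have $rv\le cv\log v+ce^{r/c}$ for all $r,v,c>0$. Hence a light-tailed law has an entire transform, with $|L(s)|\le L(\re s)$ and
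\begin{equation}\label{eq:growth}
\log M(r,L)=\log L(-r)\le ce^{r/c}+C_c\qquad\text{for every }c>0.
\end{equation}

Besides textbook complex analysis, we use three classical facts.
\begin{enumerate}
\item[(F1)] There is $c_0>0$ such that $M(r,f\circ g)\ge M(c_0M(r/2,g),f)$ for all entire $f,g$ with $g(0)=0$ \citep{polya}.
\item[(F2)] If $f$ is entire, nonconstant, and of order less than $1/2$, then $\limsup_{r\to\infty}\min_{|u|=r}|f(u)|=\infty$. This is Wiman's theorem \citep[Chapter 3]{boas}.
\item[(F3)] If $f$ is entire and bounded on a line, and $\liminf_{r\to\infty}r^{-1}\log^+M(r,f)=0$, then $f$ is constant. This is the Phragm\'en--Lindel\"of principle for the two half-planes. It follows from the two-constants theorem, because the arc of a half-disc of radius $r$ has harmonic measure $O(1/r)$ at any fixed point.
\end{enumerate}

\begin{lemma}\label{lem:basic}
(i) If $L_j\circ\Lambda=\tilde L_j\circ\tilde\Lambda$ on $[0,\tau]$ for all $j$, then $\psi=L_1^{-1}\circ\tilde L_1$ satisfies $\Lambda=\psi\circ\tilde\Lambda$ on $[0,\tau]$ and $\tilde L_j=L_j\circ\psi$ on $[0,\infty)$.\\
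(ii) Two structures generate the same functions \eqref{eq:data} if and only if some increasing homeomorphism $\psi$ of $[0,\infty)$ satisfies $\tilde L_j=L_j\circ\psi$ for $j\in\{E,0,1\}$ and $\Lambda_w=\psi\circ\tilde\Lambda_w$ on $[0,\bar t]$ for both $w$. In that case,
\begin{equation}\label{eq:diff}
\tilde\theta-\theta=\frac{L_O(\xi_\psi)-L_O(x+z-y)}{L_O(x)},\qquad
\xi_\psi=\psi\big(\psi^{-1}(x)+\psi^{-1}(z)-\psi^{-1}(y)\big).
\end{equation}
(iii) A family is exceptional if and only if $L_j(s)=f_j(u(s))$ for all $j$ and all large real $s$, where $u$ is a continuous complex function with $u(s)\to0$ and each $f_j$ is holomorphic near $0$.
\end{lemma}

\begin{proof}
(i) The equation for $j=1$ gives $\Lambda=\psi\circ\tilde\Lambda$. Hence $\tilde L_j=L_j\circ\psi$ on $[0,\tilde\Lambda(\tau)]$, and both sides are real analytic on $(0,\infty)$.

(ii) Sufficiency is immediate. For necessity, apply (i) to the pair $(L_E,L_w)$ for each $w$. The map $\psi=L_E^{-1}\circ\tilde L_E$ is the same in both arms. For $t\le\bar t$ we then have $L_w(\Lambda_w(t))=\tilde L_w(\tilde\Lambda_w(t))=L_w(\psi(\tilde\Lambda_w(t)))$, so $\Lambda_w=\psi\circ\tilde\Lambda_w$. Substitution in \eqref{eq:theta} gives \eqref{eq:diff}.

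(iii) For necessity, take $u=L_1^{1/q}$. For sufficiency, note that $f_j(0)=0$, and change the local coordinate so that $f_1(u)=u^q$. By continuity, $u(s)=\omega L_1(s)^{1/q}$ for large $s$, with a fixed $q$-th root of unity $\omega$. Thus $\varphi_j(r)=f_j(\omega r^{1/q})$ for small $r>0$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $L$ be the transform of a light-tailed law. Suppose that $L=f\circ g$, where $f$ and $g$ are entire and $g$ is not affine. Then $g(s)$ has a finite limit as $s\to+\infty$ along the real axis. If the law is bounded, then $f$ is a polynomial.
\end{lemma}

\begin{proof}
Both $f$ and $g$ are nonconstant. After translating the argument of $f$, we may assume $g(0)=0$.

\emph{Step 1: $g$ grows at most polynomially on the line $\re s=1$.} Let $H=\{\re s>0\}$, so that $|f|\le1$ on the open connected set $g(H)$. Let $A$ be a component of $\{|f|>1\}$. It is unbounded by the maximum principle, and $g(H)$ does not meet its closure $\bar A$. Since $\bar A\cup\{\infty\}$ is connected, the component of $\C\setminus\bar A$ that contains $g(H)$ is simply connected. Let $\Phi$ map the unit disc conformally onto that component, with $\Phi(0)=g(1)$. The Schwarz lemma gives $|\Phi^{-1}(g(s))|\le\rho:=|s-1|/|s+1|$ on $H$. Koebe's growth theorem then gives
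\[
|g(s)-g(1)|\le|\Phi'(0)|\,\rho/(1-\rho)^2.
\]
On $\re s=1$ we have $1-\rho\ge2/|s+1|^2$, so $g(s)=O(|s|^4)$ there.

\emph{Step 2: $\liminf_{r\to\infty}r^{-1}\log M(r,g)>0$.} Suppose not. Let $P$ be the cubic Taylor polynomial of $g$ at $0$. By Step 1 and (F3), the entire function $(g-P)/s^4$ is constant. So $g$ is a polynomial, of degree at least two. The sum of the roots of $g(s)=u$ then does not depend on $u$. Hence there is a real $s_0$ such that every $u\in\C$ equals $g(s)$ for some $s$ with $\re s\ge s_0$. This gives $|f(u)|\le L(s_0)$ for all $u$, which contradicts Liouville's theorem.

\emph{Step 3: $f$ grows slowly.} By Step 2 and (F1), there is $\delta>0$ with $M(e^{\delta r},f)\le M(r,L)$ for all large $r$. By \eqref{eq:growth}, $\log M(R,f)\le cR^{1/(c\delta)}+C_c$ for every $c$ and all large $R$. Thus $f$ has order zero. If the law is supported in $(0,b]$, then $M(r,L)\le e^{br}$. In that case $M(R,f)\le R^{b/\delta}$ for large $R$, and $f$ is a polynomial.

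\emph{Step 4: the limit.} By (F2), $|f|>1$ on some circle centered at $0$. The path $g([0,\infty))$ starts at $0$, and $|f|\le1$ on it, so it stays inside that circle. Its set of limit points as $s\to+\infty$ is therefore nonempty and connected. Since $L(s)\to0$, this set consists of zeros of $f$. So it is a single point.
\end{proof}

The next lemma is Weierstrass's analytic configuration \citep[see][]{weyl}. We include the construction for $J$ coordinates. A \emph{curve} is a holomorphic map from a plane domain to $\C^J$ whose first coordinate is nonconstant.

\begin{lemma}\label{lem:surface}
There are a Hausdorff one-dimensional complex manifold $\mathcal X$, a holomorphic map $\mathsf F:\mathcal X\to\C^J$, and a holomorphic lift $\hat\gamma$ into $\mathcal X$ of every curve $\gamma$, with the following properties.\\
(i) $\mathsf F\circ\hat\gamma=\gamma$, and $\hat\gamma(s)$ depends only on the germ of $\gamma$ at $s$.\\
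(ii) The lift of $\gamma\circ\psi$ is $\hat\gamma\circ\psi$ for every nonconstant holomorphic $\psi$.\\
(iii) There is an antiholomorphic involution $\sigma$ of $\mathcal X$ with $\mathsf F\circ\sigma=\overline{\mathsf F}$. It fixes $\hat\gamma(s)$ whenever $s$ is real and $\gamma$ is real at the real points near $s$.
\end{lemma}

\begin{proof}
A \emph{branch} $[\iota]$ is the germ at $0$ of an injective curve $\iota$, taken modulo local changes of coordinate that fix $0$. Let $\mathcal X$ be the set of branches and put $\mathsf F[\iota]=\iota(0)$. We need two observations.

First, near any $s_0$, a curve factors as $\gamma=\iota\circ p$ with $\iota$ injective and $p(s_0)=0$. To see this, choose a coordinate $\zeta$ centered at $s_0$ in which $\gamma=(x_0+\zeta^m,\eta(\zeta))$. The $m$-th roots of unity $\omega$ with $\eta(\omega\zeta)\equiv\eta(\zeta)$ form a group, of order $k$ say. Hence $\gamma=\iota(\zeta^k)$ for a curve $\iota$. For every other $m$-th root $\omega$, the zero of $\eta(\omega\zeta)-\eta(\zeta)$ at $0$ is isolated. So $\iota$ is injective near $0$.

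Second, if injective curves satisfy $\iota(u_n)=\iota'(u_n')$ for nonzero $u_n,u_n'\to0$, then $[\iota]=[\iota']$. To see this, choose coordinates in which their first components are $x_0+u^q$ and $x_0+u^{q'}$. Write $u_n=\zeta_n^{q'}$. Along a subsequence, $u_n'=\omega\zeta_n^q$ for a fixed root of unity $\omega$. The identity theorem gives $\iota(\zeta^{q'})=\iota'(\omega\zeta^q)$ near $0$. On a punctured disc, the left side is $q'$-to-one and the right side is $q$-to-one. Hence $q=q'$ and $\iota(u)=\iota'(\omega u)$.

For every injective curve $\iota$ on a disc, take $u\mapsto[\iota(u+\cdot)]$ as a local parametrization of $\mathcal X$. The transition maps are holomorphic by the definition of a branch. Branches with different values of $\mathsf F$ have disjoint neighborhoods because $\mathsf F$ is continuous. Distinct branches with the same value have disjoint neighborhoods by the second observation. So $\mathcal X$ is Hausdorff.

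Put $\hat\gamma(s_0)=[\iota]$, where $\gamma=\iota\circ p$ near $s_0$. This is well defined by the second observation. In the chart given by $\iota$, the lift is the holomorphic function $p$. Properties (i) and (ii) follow. For (iii), write $\iota^*(u)=\overline{\iota(\bar u)}$ and put $\sigma[\iota]=[\iota^*]$. If $\gamma=\iota\circ p$ near a real point and $\gamma=\gamma^*$, then also $\gamma=\iota^*\circ p^*$, so $[\iota]=[\iota^*]$.
\end{proof}

Now let $\mathbf L=(L_1,\dots,L_J)$ be the transforms of light-tailed laws. Let $X$ be the component of $\mathcal X$ that contains $\hat{\mathbf L}(\C)$. It receives a nonconstant holomorphic map from $\C$, so its universal cover is not the disc. It carries a nonconstant holomorphic function, so it is not compact. By the uniformization theorem, we may identify $X$ with $\C$ or $\C\setminus\{0\}$. Let $\Pi:\C\to X$ be the identity or the exponential map, respectively. Lifting $\hat{\mathbf L}$ through $\Pi$ gives entire functions $g,f_1,\dots,f_J$ with
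\begin{equation}\label{eq:factor}
\hat{\mathbf L}=\Pi\circ g,\qquad (f_1,\dots,f_J)=\mathsf F\circ\Pi,\qquad L_j=f_j\circ g.
\end{equation}

\begin{lemma}\label{lem:dichotomy}
(i) For any lift $g$ in \eqref{eq:factor}, the family is exceptional if and only if $g$ is not affine.\\
(ii) If the family is bounded and exceptional, then \eqref{eq:factor} can be chosen so that $g$ is a decreasing bijection from $\R$ to $(0,\infty)$ with $g(0)=1$, and each $f_j$ is a real polynomial with
\begin{equation}\label{eq:poly}
f_j(0)=0,\qquad f_j(1)=1,\qquad f_j'>0\text{ on }(0,\infty).
\end{equation}
\end{lemma}

\begin{proof}
(i) If $g$ is not affine, then $g(s)$ tends to a finite $u_0$ by Lemma \ref{lem:inner}. Lemma \ref{lem:basic}(iii), with $u=g-u_0$, shows that the family is exceptional.

Conversely, let the family be exceptional. Then $\mathbf L=\gamma\circ L_1^{1/q}$ at all large real $s$, for a curve $\gamma$ defined near $0$. This identity extends to a complex neighborhood of each such $s$. By Lemma \ref{lem:surface}(ii), $\hat{\mathbf L}(s)=\hat\gamma(L_1(s)^{1/q})$, which tends to $\hat\gamma(0)$. The limit lies in $X$ because components are closed. Since $\Pi$ is a covering map, $g(s)$ tends to a finite limit $u_0$. As $g$ is nonconstant, it is not affine.

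(ii) By (i) and Lemma \ref{lem:inner}, each $f_j$ is a nonconstant polynomial. It is therefore not periodic, so $X=\C$ and $g=\hat{\mathbf L}$. The points $u_0$ and $g(0)$ are distinct, because $f_1$ takes the values $0$ and $1$ there. Choose the affine coordinate on $X$ so that $u_0=0$ and $g(0)=1$.

The involution $\sigma$ fixes $g(s)$ for real $s$. It is thus an antiholomorphic bijection of $X=\C$ that fixes $0$ and $1$, that is, complex conjugation. Hence $g$ is real on $\R$ and the $f_j$ have real coefficients. On $\R$ we have $f_j'(g)g'=L_j'<0$, so $g'$ has no zero. Since $g(0)=1$ and $g(+\infty)=0$, the function $g$ is decreasing. It tends to infinity at $-\infty$ because $L_j$ does. Now \eqref{eq:poly} follows.
\end{proof}

The polynomials in \eqref{eq:poly} may have negative coefficients, so one cannot simply replace $g$ by another Laplace transform. The last lemma overcomes this.

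\begin{lemma}\label{lem:spread}
Let the real polynomials $f_1,\dots,f_J$ satisfy \eqref{eq:poly}. For all small $\alpha>0$, there is a decreasing bijection $g_\alpha:[0,\infty)\to(0,1]$ such that every $f_j\circ g_\alpha$ is the transform of a bounded law. Moreover, for $u_1,u_2,u_3\in(0,1]$ with $u_3<u_2$,
\[
\lim_{\alpha\to0}g_\alpha\big(g_\alpha^{-1}(u_1)+g_\alpha^{-1}(u_3)-g_\alpha^{-1}(u_2)\big)=\min\{u_1,u_3\}.
\]
\end{lemma}

\begin{proof}
Write any one of the polynomials as $f(u)=\sum_{k=k_0}^dc_ku^k$ with $c_{k_0}c_d\ne0$. By \eqref{eq:poly}, $k_0\ge1$ and both $c_{k_0}$ and $c_d$ are positive. Fix $R>1$ so large that $c_d>\sum_{k<d}|c_k|R^{k-d}$ for each polynomial. Let $\alpha$ be so small that $d\alpha\le1$ for each of them. Put
\[
n_1(v)=\frac{Rv^{\alpha-1}}{\Gamma(\alpha)}1\{0<v<1\},
\]
which has mass $R/\Gamma(1+\alpha)\ge R$. Let $n_k$ be its $k$-fold convolution, with $n_0=\delta_0$. We claim that $m=\sum_kc_kn_k$ is nonnegative for small $\alpha$.

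For $0<v<1$ we have $n_k(v)=R^kv^{k\alpha-1}/\Gamma(k\alpha)$. With $u=Rv^\alpha\in(0,R)$, this gives
\[
m(v)=\frac{\alpha u^{k_0}}{v}\sum_k\frac{kc_ku^{k-k_0}}{\Gamma(1+k\alpha)}.
\]
As $\alpha\to0$, the sum converges uniformly on $[0,R]$ to the polynomial $u^{1-k_0}f'(u)$, which is positive on $[0,R]$. So $m>0$ on $(0,1)$ for small $\alpha$.

For $v>1$, we first show that $n_k$ is nonincreasing on $(0,\infty)$ when $1\le k\le d$. In the sense of distributions, $vn_k=k(vn_1)*n_{k-1}$ and $(vn_1)'=\alpha n_1-R\delta_1/\Gamma(\alpha)$. Therefore
\[
vn_k'=(k\alpha-1)n_k-\frac{kR}{\Gamma(\alpha)}\,\delta_1*n_{k-1}\le0.
\]
It follows that $n_{k+1}(v)=\int_0^1n_k(v-r)n_1(r)\,dr\ge Rn_k(v)$ for almost every $v>1$. For such $v$,
\[
m(v)\ge n_d(v)\Big(c_d-\sum_{k<d}|c_k|R^{k-d}\Big)\ge0.
\]
This proves the claim.

Let $N(s)=\int e^{-sv}n_1(v)\,dv$. Since $N(0)>1$, there is $s_0>0$ with $N(s_0)=1$. Put $g_\alpha(s)=N(s+s_0)$. Then $f\circ g_\alpha$ is the transform of $e^{-s_0v}m(v)$, which is a probability density on $(0,d)$.

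Finally, $s^\alpha N(s)=R\int_0^se^{-r}r^{\alpha-1}dr/\Gamma(\alpha)$ is increasing, so
\begin{equation}\label{eq:slow}
(s'/s)^{-\alpha}\le N(s')/N(s)\le1\qquad\text{for }0<s\le s'.
\end{equation}
Put $s_i=N^{-1}(u_i)$ for $i=1,2,3$. The expression in the lemma equals $N(s_1+s_3-s_2)$. By \eqref{eq:slow}, $s_3/s_2\ge(u_2/u_3)^{1/\alpha}\ge2$ for small $\alpha$. Hence $s_1+s_3-s_2$ is within a factor of two of $\max\{s_1,s_3\}$. By \eqref{eq:slow} again, the expression is within a factor of $2^\alpha$ of $\min\{u_1,u_3\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}\label{app:single}
\begin{proof}
(i) For any $v>0$, the choices $\mu_0=\delta_1$, $\mu_1=\delta_v$, $\Lambda_0=-\log S_{O0}$, and $\Lambda_1=-v^{-1}\log S_{O1}$ reproduce the observational data. By \eqref{eq:theta}, $\theta$ has the sign of $\Delta_1-\Delta_0$. This is positive for small $v$ and negative for large $v$.

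(ii) Only the term $k=L_O(x+z-y)$ in \eqref{eq:theta} is unknown. Put $k_0=S_1(t_1)S_0(t_2)/S_0(t_1)$ and $k_\infty=\min\{S_1(t_1),S_0(t_2)\}$. The function $L_O$ is log-convex and strictly decreasing. Hence $k_0\le k<k_\infty$ if $x>y$, and $k_\infty<k\le k_0$ if $x<y$.

Conversely, every law $\mu_O$ reproduces the data, with $\Lambda_w=L_O^{-1}\circ S_w$. A point mass gives $k_0$. Lemma \ref{lem:spread} with $f(u)=u$ gives bounded laws along which $k\to k_\infty$. Mixtures of these laws with the point mass give all intermediate values, because $k$ is continuous in the mixing weight.
\end{proof}

\subsection{Proof of Theorem \ref{thm:groups}}\label{app:groups}
\begin{proof}
(i) Take another light-tailed representation. By Lemma \ref{lem:basic}(i), $\tilde{\mathbf L}=\mathbf L\circ\psi$ on $[0,\infty)$. The two families have the same links, so neither is exceptional. The map $\psi$ extends holomorphically to a disc $U$ around $1$, where the identity persists.

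By Lemma \ref{lem:surface}(ii), the lift of $\tilde{\mathbf L}$ equals $\hat{\mathbf L}\circ\psi$ on $U$. Both lifts therefore take their values in the same component $X$, and we can use the same $\Pi$ in \eqref{eq:factor} for both families. Choose $\tilde g$ with $\tilde g(1)=g(\psi(1))$. Uniqueness of lifts through $\Pi$ gives $\tilde g=g\circ\psi$ on $U$. By Lemma \ref{lem:dichotomy}(i), $g$ and $\tilde g$ are affine. So $\psi$ is affine on $U$, and hence on $(0,\infty)$ by analyticity. Since $\psi(0)=0$, we get $\psi(s)=cs$.

(ii) Part (i) shows that (a) implies (b).

Assume (b), and take $f_j$ and $g$ from Lemma \ref{lem:dichotomy}(ii). Any two polynomials in one variable are algebraically dependent, which gives (c). Next, take $g_\alpha$ from Lemma \ref{lem:spread} and put $\psi_\alpha=g^{-1}\circ g_\alpha$. The functions $L_j\circ\psi_\alpha=f_j\circ g_\alpha$ are transforms of bounded laws. With the baseline $\psi_\alpha^{-1}\circ\Lambda$, they reproduce the data. For any positive $x,y,z$ with $z>y$, Lemma \ref{lem:spread} with $(u_1,u_2,u_3)=(g(x),g(y),g(z))$ gives
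\begin{equation}\label{eq:max}
\lim_{\alpha\to0}\xi_{\psi_\alpha}=\max\{x,z\},
\end{equation}
where $\xi_\psi$ is defined in \eqref{eq:diff}. A linear $\psi$ has $\xi_\psi=x+z-y$, which differs from $\max\{x,z\}$ when $x\ne y$. So $\psi_\alpha$ is not linear for small $\alpha$, which gives (a).

Finally, assume (c). By analyticity, $P_j(u,\varphi_j(u))=0$ on all of $(0,1)$. By the Newton--Puiseux theorem, $\varphi_j$ agrees near $0$ with a convergent series in fractional powers of $u$. Only positive powers occur, since $\varphi_j(0+)=0$. This gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
(i) Take another light-tailed structure that reproduces the data, and take $\psi$ from Lemma \ref{lem:basic}(ii). The equations $\tilde L_j=L_j\circ\psi$ for $j\in\{E,0,1\}$ give two representations of the same three functions, with baselines $\psi$ and the identity. Theorem \ref{thm:groups}(i) yields $\tilde L_j(s)=L_j(cs)$, so $\psi(s)=cs$. Thus $\tilde\Lambda_w=\Lambda_w/c$ on $[0,\bar t]$, and $\tilde\theta=\theta$ by \eqref{eq:diff}.

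(ii) Apply Theorem \ref{thm:groups}(ii) to each pair $(\mu_E,\mu_w)$. Polynomial relations exist in both arms if and only if both pairs are exceptional, which means that the triple is exceptional. If it is not, part (i) applies. If it is, construct $\psi_\alpha$ for the triple as in Appendix \ref{app:groups}. By Lemma \ref{lem:basic}(ii), this gives bounded structures that reproduce the data. Since $x\ne y$, equations \eqref{eq:diff} and \eqref{eq:max} give $\tilde\theta\ne\theta$ for small $\alpha$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:primitive}}\label{app:primitive}
\begin{proof}
We use a standard fact. If a finite signed measure $\nu$ on $[0,\infty)$ has a transform that is $O(e^{-\rho s})$ as $s\to+\infty$, then $\nu$ vanishes on $[0,\rho)$. Indeed, $\int_{[0,\rho)}e^{s(\rho-v)}\nu(dv)$ is entire of exponential type. It is bounded on the left half-plane and on the positive axis. By the Phragm\'en--Lindel\"of principle for the two remaining quadrants, it is bounded and hence constant. It tends to zero as $s\to-\infty$, so it vanishes identically.

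Suppose that the triple is exceptional. By Lemma \ref{lem:basic}(iii), so is $(\mu_0,\mu_1)$. A nontrivial linear combination of $\mu_0$ and $\mu_1$ has the form $\nu=\{\beta_0(1-\pi)+\beta_1\pi\}\mu_O$ with $(\beta_0,\beta_1)\ne0$. If $\nu$ vanishes on a neighborhood of $a$ or of $b$, then $\pi$ is almost surely constant there. For (a) and (b), it thus suffices to find such a $\nu$.

(a) Write $L_1=\sum_{k\ge k_0}c_kL_0^{k/q}$ for large $s$, with $c_{k_0}\ne0$ and $c_k=0$ for $k<k_0$. If $k_0\ge q$, then $L_1-c_qL_0=O(L_0^{1+1/q})$. If $k_0<q$, then $L_0=O(L_1^{1+1/q})$. Since $L_w(s)\le e^{-as}$, in either case some nontrivial combination has a transform that is $O(e^{-a(1+1/q)s})$. It vanishes on $[0,a+a/q)$, a contradiction.

(b) Apply Lemma \ref{lem:dichotomy}(ii) to $(\mu_0,\mu_1)$, and let $d$ be the larger of the two degrees. Since $L_w(-s)\le e^{bs}$, we have $g(-s)=O(e^{bs/d})$ as $s\to+\infty$. Some nontrivial combination of the two polynomials has degree less than $d$. The corresponding $\nu$ satisfies $\int e^{-s(b-v)}\nu(dv)=O(e^{-bs/d})$. It vanishes on $(b-b/d,b]$, a contradiction.

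(c) Relabel the arms, if necessary, so that $\pi(a)<1$. Then $L_0(s)\sim Ce^{-as}$ with $C>0$. The measure $(\pi-\pi(a))\mu_O$ is a linear combination of $\mu_0$ and $\mu_1$, and its transform is asymptotic to $C'e^{-a's}$ with $C'\ne0$. This transform is also a convergent series in $L_0^{1/q}$. Comparing leading terms shows that $a'/a$ is rational, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}\label{app:tail}
\begin{proof}
Let $h>0$. Given $V$, let $N$ be Poisson with mean $V/(2h)$, and put $\tilde V=V/2+hN$. Then $\E[e^{-s\tilde V}|V]=e^{-V\psi_h(s)}$, where
\[
\psi_h(s)=\frac s2+\frac{1-e^{-hs}}{2h}.
\]
By Lemma \ref{lem:basic}(ii), the laws of $\tilde V$ and the baselines $\psi_h^{-1}\circ\Lambda_w$ reproduce the data.

Since $V$ is bounded, $\P(N=k|V)\le\lambda^k/k!$ for a constant $\lambda$. On $\{N=k\}$, we have $\tilde V^{c\tilde V}\le\exp\{(ch+o(1))k\log k\}$ as $k\to\infty$. So $\E[\tilde V^{c\tilde V}]<\infty$ if $ch<1$.

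As $h\to0$, we have $\psi_h(s)=s-hs^2/4+O(h^2)$ and $\psi_h^{-1}(s)=s+hs^2/4+O(h^2)$, uniformly on compact sets. Therefore
\begin{equation}\label{eq:shift}
\xi_{\psi_h}=x+z-y-\frac h2(x-y)(z-y)+O(h^2).
\end{equation}
Since $x\ne y$ and $z>y$, equation \eqref{eq:diff} gives $\tilde\theta\ne\theta$ for small $h$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:het} and \ref{cor:nc}}\label{app:general}
\begin{proof}[Proof of Corollary \ref{cor:het}]
Let $L_{wj}$ be the transform of $V_w$ given $(W,G)=(j,O)$. The data reveal $L_{ww}\circ\Lambda_w$ on $[0,\bar t]$ and $\sum_jp_jL_{wj}\circ\Lambda_w$ on $[0,\tau]$. They therefore reveal both $L_{w0}\circ\Lambda_w$ and $L_{w1}\circ\Lambda_w$ on $[0,\tau]$. Theorem \ref{thm:groups}(i) identifies $L_{w0}$ and $L_{w1}$ up to a scale, and $\Lambda_w=L_{ww}^{-1}\circ S_{Ow}$ is then identified on $[0,\bar t]$ up to the reciprocal scale. The scale cancels in $S_1$ and in the $Q_{wj}$. Now
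\[
\theta=\frac{\sum_jp_j\E[e^{-V_1\Lambda_1(t_1)}e^{-V_0\Delta_0}|W=j,G=O]-S_1(t_2)}{S_1(t_1)}.
\]
Every coupling of $V_0$ and $V_1$ within each observational arm reproduces the data, once the experimental population is given the resulting joint law. The expected product is smallest under the countermonotone coupling and largest under the comonotone coupling. Mixtures of the two give all intermediate values. If $V_1$ is a nondecreasing function of $V_0$, the coupling is comonotone.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nc}]
Take another light-tailed model that reproduces the data. Apply Theorem \ref{thm:groups}(i) in each arm. There are $c_0,c_1>0$ such that $\tilde V$ is distributed as $c_wV$ in every cell with $W=w$. The observational data then give $\tilde\Lambda_w=\Lambda_w/c_w$ on $[0,\bar t]$. Within $G=E$, independence of the offer in both models gives
\[
0=\E[\tilde V|Z=1]-\E[\tilde V|Z=0]=(c_1-c_0)\big(\E[VW|Z=1]-\E[VW|Z=0]\big).
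\]
So $c_0=c_1$, and \eqref{eq:theta} gives $\tilde\theta=\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}
\begin{proof}
(i) Define $D$ like $D_n$, with the population survival functions. In the weak topology, $\mathcal M_B$ and each $\mathcal M_{B,K}$ are compact, the union of the latter is dense, and $D$ and $D_n$ are continuous. So $\hat\mu$ exists.

On $[\varepsilon,1]$, the derivative of $L_E\circ L_w^{-1}$ is at most $B^2/\varepsilon$ throughout $\mathcal M_B$. The Dvoretzky--Kiefer--Wolfowitz inequality then gives $\sup_{\mathcal M_B}|D_n-D|=O_p(n^{-1/2})$. Any zero of $D$, with baselines $L_w^{-1}\circ S_{Ow}$, reproduces the data. By Theorem \ref{thm:main}(i) and the normalization, the true triple $\mu$ is the only zero. Since $D(\hat\mu)\to0$ in probability, compactness gives $\hat\mu\to\mu$ in probability. Finally, \eqref{eq:theta} is continuous in the triple, the $p_w$, and the values $S_{Ow}(t_1)$ and $S_{Ow}(t_2)$.

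(ii) With probability tending to one, $D_n(\mu)\le n^{-1/2}\log n$, so $\hat K\le K$. Also $\hat K\ge K$ with probability tending to one, because the closed set $\mathcal M_{B,K-1}$ excludes $\mu$. When $\hat K=K$, we have $D_n(\hat\mu)\le D_n(\mu)$. Hence $D(\hat\mu)=O_p(n^{-1/2})$.

Let $\beta$ collect the ordered support points $v_k$ and the weights $\omega_{jk}=\mu_j(\{v_k\})$. Then $\hat\beta\to\beta$ in probability. The parameter lies on the manifold defined by $L_j(0)=1$ and $L_E'(0)=-1$. Near the truth, the map from $\beta$ to the two functions $L_E\circ L_w^{-1}$ on $[S_{Ow}(\tau),1]$ is continuously differentiable in the supremum norm. This remains true if slightly negative weights are allowed. We show that its derivative is injective.

Denote a tangent direction by dots. If the derivative vanishes in that direction, then $L_w'\dot L_E=L_E'\dot L_w$ on an interval, and hence everywhere, for both $w$. Put $e_k=e^{-v_ks}$. Then $L_j'=-\ell_j$ and $\dot L_j=A_j+sB_j$, with the linear forms
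\[
\ell_j=\sum_k\omega_{jk}v_ke_k,\qquad A_j=\sum_k\dot\omega_{jk}e_k,\qquad B_j=-\sum_k\omega_{jk}\dot v_ke_k.
\]
The sums $v_k+v_l$ are distinct, so the functions $e_ke_l$ and $se_ke_l$ with $k\le l$ are linearly independent. Therefore $\ell_wA_E=\ell_EA_w$ and $\ell_wB_E=\ell_EB_w$ as polynomials in $e_1,\dots,e_K$.

For some $w$ we have $\mu_w\ne\mu_E$, so $\ell_w$ and $\ell_E$ are not proportional. Thus $A_E$ and $B_E$ are multiples of $\ell_E$, and $\dot L_E=(\gamma_0+\gamma_1s)L_E'$ for constants $\gamma_0,\gamma_1$. The constraints $\dot L_E(0)=\dot L_E'(0)=0$ force $\gamma_0=\gamma_1=0$. Hence $\dot L_j=0$ for all $j$. Every $v_k$ has positive weight in some law, so the direction is zero.

It follows that $D\ge c|\beta'-\beta|$ at all $\beta'$ near $\beta$, for some $c>0$. So $\hat\beta-\beta=O_p(n^{-1/2})$. The claim follows because \eqref{eq:theta} is smooth in $\beta$, the $p_w$, and the four survival probabilities.

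(iii) Choose $[\underline v,\bar v]$ containing the three supports, and $\delta>0$ with $[\underline v-2\delta,\bar v+\delta]\subset(1/B,B)$. Start from the structure of Appendix \ref{app:tail}, which reproduces the data exactly. By \eqref{eq:diff} and \eqref{eq:shift}, its ATETS differs from $\theta$ by at least a constant times $h$ for small $h$. The Chernoff bound gives $\P(|\tilde V-V|>\delta\,|\,V)\le2e^{-c/h}$ for some $c>0$. Take $h=c/(2\log n)$.

Keep the baselines, and condition each of the three laws on $[\underline v-\delta,\bar v+\delta]$. Let $a_0$ be the lower endpoint of the support of the resulting $\tilde\mu_0$. Mix into $\tilde\mu_E$ an atom of mass $n^{-2}$ at a point $v^*\in(\underline v-2\delta,\underline v-\delta)$ with $a_0/v^*$ irrational. For any law, $-s^{-1}\log L(s)$ tends to the lower endpoint of its support. In an exceptional pair, two positive lower endpoints therefore have a rational ratio. So the new triple is not exceptional.

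These changes move each law by $O(n^{-2})$ in total variation. They therefore move the distribution of the sample by $O(n^{-1})$ and the ATETS by $O(n^{-2})$. Finally, rescale $\tilde V$ so that $\tilde\mu_E$ has mean one, and rescale the baselines inversely. This changes neither the data nor the ATETS. The scale factor tends to one, so the triple lies in $\mathcal M_B$ for large $n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abbring and van den Berg(2005)]{avdb} Abbring, J. H. and van den Berg, G. J. (2005). Social experiments and instrumental variables with duration outcomes. Tinbergen Institute Discussion Paper.
\bibitem[Athey et al.(2020)]{aci} Athey, S., Chetty, R., and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.
\bibitem[Boas(1954)]{boas} Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
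\bibitem[Brinch(2007)]{brinch} Brinch, C. N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. \emph{Econometric Theory}, 23:349--354.
\bibitem[Elbers and Ridder(1982)]{er} Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 49:403--409.
\bibitem[Eremenko and Rubel(1996)]{eremenko} Eremenko, A. and Rubel, L. A. (1996). The arithmetic of entire functions under composition. \emph{Advances in Mathematics}, 124:334--354.
\bibitem[Ghassami et al.(2022)]{ghassami} Ghassami, A., Yang, A., Richardson, D., Shpitser, I., and Tchetgen Tchetgen, E. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743.
\bibitem[Heckman and Singer(1984)]{hs} Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 51:231--241.
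\bibitem[Honor\'e(1993)]{honore} Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies}, 60:241--246.
\bibitem[Imbens et al.(2025)]{ikmw} Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2025). Long-term causal inference under persistent confounding via data combination. \emph{Journal of the Royal Statistical Society, Series B}, 87.
\bibitem[Ishwaran(1996)]{ishwaran} Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Annals of Statistics}, 24:1572--1585.
\bibitem[Kawato(2026)]{kawato} Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.
\bibitem[Linnik and Ostrovskii(1977)]{lo} Linnik, Yu. V. and Ostrovskii, I. V. (1977). \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society.
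\bibitem[Liu et al.(2026)]{llsz} Liu, N., Liu, Y., Sasaki, Y., and Zhang, Y. (2026). Long-term quantile treatment effects with combined experimental and observational data. arXiv:2611.22984.
\bibitem[Liu(2026)]{liu} Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.
\bibitem[Martinussen et al.(2018)]{mva} Martinussen, T., Vansteelandt, S., and Andersen, P. K. (2018). Subtleties in the interpretation of hazard ratios. arXiv:1810.09192.
\bibitem[Miller(1967)]{miller} Miller, H. D. (1967). Generalization of a theorem of Marcinkiewicz. \emph{Pacific Journal of Mathematics}, 20:261--274.
\bibitem[Obradovi\'c(2026)]{obradovic} Obradovi\'c, F. (2026). Identification of long-term treatment effects via temporal links, observational, and experimental data. arXiv:2411.04380.
\bibitem[Park and Sasaki(2024)]{ps} Park, Y. and Sasaki, Y. (2024). The informativeness of combined experimental and observational data under dynamic selection. arXiv:2403.16177.
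\bibitem[P\'olya(1926)]{polya} P\'olya, G. (1926). On an integral function of an integral function. \emph{Journal of the London Mathematical Society}, 1:12--15.
\bibitem[Post et al.(2022)]{post} Post, R., van den Heuvel, E., and Putter, H. (2022). The built-in selection bias of hazard ratios formalized. arXiv:2210.16550.
\bibitem[Ridder(1990)]{ridder} Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. \emph{Review of Economic Studies}, 57:167--181.
\bibitem[Tian and Pearl(2000)]{tp} Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28:287--313.
\bibitem[Vikstr\"om et al.(2018)]{vrw} Vikstr\"om, J., Ridder, G., and Weidner, M. (2018). Bounds on treatment effects on transitions. \emph{Journal of Econometrics}, 205:448--469.
\bibitem[Weyl(1964)]{weyl} Weyl, H. (1964). \emph{The Concept of a Riemann Surface}, third edition. Addison-Wesley.
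\end{thebibliography}

\end{document}
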